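# Agreement Dimension: An Asymptotic Law for Deep Mutual Learning with Analytic Students at Gibbs Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained to match one another's predictions often generalize better than networks trained alone, even when they share an architecture and a dataset. We give an asymptotic law for this effect. It covers regression and classification with any finite cohort of students that are analytic on compact parameter boxes and can each represent the truth. The cohort is sampled from the Gibbs equilibrium of a symmetric mutual learning loss. First the sample size $n$, and then the agreement penalty, tends to infinity. At unit temperature the averaged prediction has leading generalization error $\kappa/n$, where $\kappa$ is a geometric exponent that we call the **agreement dimension**. We characterize the students that never increase $\kappa$, and show that $\kappa$ is convex in the number of copies of a student. If a student's solutions form a connected nondegenerate family, enough copies reduce $\kappa$ to the number of tangent features common to all solutions. As an application, two overparameterized tanh students attain the error of a nondegenerate teacher's own architecture, and beat an infinite ensemble of independent copies at any temperature. We prove this at any depth for students confined near generic embeddings of the teacher. We also prove it on the whole parameter box for one hidden layer without biases, with $p$ inputs and width at most $2^{p/2}/(3p)$.

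## 1 Introduction

Many learning systems train several predictors together and penalize their disagreement. Deep mutual learning does so for image classifiers [2], and codistillation does so for distributed training [3]. Meta Fusion, introduced by Liang, Qu and Shahbaba [1], does so for students built from different combinations of modalities. In each case only predictions are exchanged, and the individual students are observed to improve.

### 1.1 Key questions: why share, and with whom

**Why share?** Suppose that the students have the same architecture and inputs. Every global minimizer of the mutual learning loss then consists of ordinary empirical risk minimizers, because the students can all choose the same one at no penalty. An analysis of global minimizers therefore cannot explain the original experiments. Zhang et al. [2] suggested that mutual learning favors wide minima. Liang et al. [1] proposed a model-agnostic method, but their analysis concerns two linear regressors at an infinitesimal penalty.

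**With whom?** A peer can cause negative transfer, which is the reason for the screening step in [1]. Experiments also find that the gain from adding peers levels off [4]. One would like to know which peers can do harm, and how the error depends on the size of the cohort.

### 1.2 Main contribution

We answer both questions for analytic students that can represent the truth, at the equilibrium of noisy gradient training, in the limit of a large sample followed by a large penalty.

First, Theorem 1 gives the error for every such cohort, whatever the depths and architectures of its members. At unit temperature, the leading constant is the sum of the students' effective dimensions minus the exponent of the probability that they agree by chance.

Second, Theorem 2 gives a necessary and sufficient condition for a student never to raise this constant. It also shows that additional copies of a student have diminishing returns.

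Third, Theorem 3 identifies the mechanism when the solution set is nondegenerate. A student trained alone fits noise along all of its tangent features. A large enough cohort fits noise only along the features that all solutions share. Section 5 evaluates the law for multimodal deep linear networks, for deep tanh networks near generic solutions, and for wide tanh networks with one hidden layer.

### 1.3 Organization

Section 2 discusses earlier work and Section 3 defines the procedure. Section 4 states the general results, Section 5 applies them, and Section 6 discusses their limits. The Appendix contains the proofs.

## 2 Related work

### 2.1 Mutual learning and agreement penalties

Liang et al. [1] study the derivative of the error at zero penalty for linear students, in the manner of cooperative learning [5]. Their students receive noisy representations and need not contain the truth, so their setting is not a special case of ours. The idea that agreement shrinks two function classes toward their common part appears in co-regularization [6].

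Allen-Zhu and Li [7] prove that distillation transfers the benefit of an ensemble in a particular multi-view data model. Baldassi et al. [8] favor wide minima by coupling replicas through their weights. The view that a parametrization favors functions of large parameter volume is developed in [9]. We know of no earlier formula for the error of mutual learning that covers general nonlinear architectures.

### 2.2 Singular learning theory

For one student, Theorem 1 is due to Watanabe [10, 11]. We use his method: resolution of singularities, a limiting posterior, a scaling identity, and Gaussian integration by parts. The new step is a second limit, in which the product of the students' limiting measures is resolved along the set where they agree. For identical students, the resulting exponent is a generalized dimension in the sense of [13], up to normalization.

Single-student learning coefficients are known for deep linear networks [14]. Upper bounds for one hidden layer appear in [15, 16].

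## 3 Methodology

### 3.1 Constructing the student cohort

We observe independent pairs $(x_i,y_i)$, $i\le n$. The input $x$ collects all modalities, and its law has compact support $\mathcal X\subset\mathbb R^p$. Given $x$, the label has density
$$\exp\{f^*(x)^\top y-A(f^*(x))\}$$
with respect to a base measure. Here $A$ is finite on $\mathbb R^d$ and has positive definite Hessian. This includes regression with standard Gaussian noise, and softmax classification with one logit fixed at zero. We write $\mathrm{KL}(a,b)$ for the divergence between the label laws with natural parameters $a$ and $b$.

A cohort $\mathcal P$ consists of $M$ students. Student $I$ has a parameter $\theta_I$ in a compact box $\Theta_I$ and an output $f_I=f_{I,\theta_I}$. It also has a continuous positive prior density $\varphi_I$, which may represent weight decay.

**Assumption 1.** Each map $\theta_I\mapsto f_I$ is nonconstant and real analytic from a neighborhood of $\Theta_I$ into $C(\mathcal X;\mathbb R^d)$.

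**Assumption 2.** Each student equals $f^*$ at some point of its box.

Assumption 1 allows networks of any depth built from linear maps, tanh, GELU and softmax attention.

### 3.2 Training the student cohort

Let $d_{I,J}=d_{J,I}\ge0$ be the weights of a connected graph on $\mathcal P$. Put $\ell(y,a)=A(a)-a^\top y$ and $\mathcal D(a,b)=\{\mathrm{KL}(a,b)+\mathrm{KL}(b,a)\}/2$. The cohort loss is
$$
L_n=\frac1M\sum_{i=1}^n\Big\{\sum_I\ell(y_i,f_I(x_i))+\rho\sum_{I<J}d_{I,J}\,\mathcal D(f_I(x_i),f_J(x_i))\Big\}. \tag{1}
$$
At inverse temperature $\beta>0$, the parameters are drawn from the density proportional to
$$
e^{-\beta L_n}\prod_I\varphi_I(\theta_I). \tag{2}
$$
This is the stationary law of Langevin training reflected at the boundary. We write $\langle\cdot\rangle$ for expectation under (2).

### 3.3 Aggregating the student cohort

The generalization error of a predictor is $\mathrm{Err}(f)=2\,\mathbb E_x\mathrm{KL}(f^*(x),f(x))$. In regression this is the excess mean squared error. With $\bar f=M^{-1}\sum_If_I$, define
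$$
S_I(\rho)=\lim_{n\to\infty}n\,\mathbb E\langle\mathrm{Err}(f_I)\rangle,\qquad
G(\rho)=\lim_{n\to\infty}n\,\mathbb E\,\mathrm{Err}(\langle\bar f\rangle). \tag{3}
$$
Thus $S_I$ measures one trained network. The quantity $G$ measures the prediction averaged over the cohort and over training time.

### 3.4 Relation to existing methods

Up to the factor $1/M$, the gradient of (1) in $\theta_I$ is that of the student loss in [1], with a symmetric divergence. The top performers selected in [1] learn only from one another, with equal weights, so their weights are of the type considered here.

The case $M=1$ is independent training. In that case $G$ measures an infinite ensemble of independent copies. At $\beta=1$ this ensemble is the Bayes posterior mean.

## 4 Theoretical properties

### 4.1 Notations

Functions carry the Fisher norm $\|g\|^2=\mathbb E_x[g(x)^\top\nabla^2A(f^*(x))g(x)]$, with balls $B(u,\varepsilon)$.

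Consider the law of $(f_I-f^*)/\delta$ under the prior. By Lemma A1 there are $\alpha_I>0$ and $m_I\ge1$ such that this law, divided by $\delta^{\alpha_I}\log^{m_I-1}(1/\delta)$, has a nonzero limit $\nu_I$ as $\delta\to0$. We call $\nu_I$ the *tangent measure*. It is homogeneous:
$$\nu_I(cU)=c^{\alpha_I}\nu_I(U).$$
The effective dimension $\alpha_I$ is twice Watanabe's learning coefficient.

Write $\nu_{\mathcal P}=\bigotimes_I\nu_I$ and $\alpha_{\mathcal P}=\sum_I\alpha_I$. The exponent $\tau(\mathcal P)$ of chance agreement is defined by
$$
Z_{\mathcal P}(\varepsilon):=\nu_{\mathcal P}\Big\{\max_I\|u_I\|\le1,\ \max_{I,J}\|u_I-u_J\|\le\varepsilon\Big\}=\varepsilon^{\tau(\mathcal P)+o(1)}. \tag{4}
$$
The *agreement dimension* is
$$
\kappa(\mathcal P)=\alpha_{\mathcal P}-\tau(\mathcal P). \tag{5}
$$
Changing measures or norms by bounded factors does not affect these exponents. In particular, $\kappa$ depends neither on the priors nor on the weights $d_{I,J}$.

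### 4.2 Main theories

**Theorem 1.** *Under Assumptions 1 and 2, the exponent in (4) and the limits in (3) exist. For every $\beta>0$, as $\rho\to\infty$, all the $S_I(\rho)$ converge to a common finite limit $S$, and $G(\rho)$ converges to a limit $G$. These satisfy*
$$
\beta(1-\beta)\,S+\beta^2\,G=\kappa(\mathcal P). \tag{6}
$$
*In particular, $G=\kappa(\mathcal P)$ when $\beta=1$. When $\beta<1$,*
$$\frac{\kappa(\mathcal P)}{\beta}\le S\le\frac{\kappa(\mathcal P)}{\beta(1-\beta)}.$$

Informally, students that must agree multiply their priors on functions. This helps when the priors are most concentrated at the truth. Accordingly, call student $J$ *safe* if
$$\sup_{\|u\|\le1}\nu_J(B(u,\varepsilon))\le\varepsilon^{\alpha_J-o(1)}.$$
Write $\kappa_M$ for the agreement dimension of $M$ copies of $J$.

**Theorem 2.** *Under Assumptions 1 and 2, the sequence $\kappa_M$ is nonnegative and convex, with $\kappa_1=\alpha_J$. The following are equivalent:*

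*(a) $J$ is safe.*

*(b) Adding $J$ to a cohort satisfying Assumptions 1 and 2 never increases its agreement dimension.*

*(c) The sequence $\kappa_M$ is bounded.*

*If these conditions fail, $\kappa_M$ grows linearly in $M$.*

A cohort of safe students therefore has $\kappa(\mathcal P)\le\min_I\alpha_I$. At unit temperature it does at least as well as the Bayes ensemble of its best architecture, without knowing which one that is.

Unsafe students exist. Take the constant predictor $f_\theta=|\theta|^2$ on $[-1,1]^4$, with $f^*=0$. Then $\nu\propto u\,du$ on $(0,\infty)$, so $\alpha=2$, $\tau=M-1$ and $\kappa_M=M+1$.

The next result evaluates $\kappa$ under the Morse–Bott condition.

**Assumption 3.** The parameter is $\theta=(\eta,z)$, in a product of two boxes, with $\eta=0$ an interior point of the first. We have $f_{\eta,z}=f^*$ exactly when $\eta=0$. For every $z$, the derivative $\partial_\eta f_{0,z}$ is injective.

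The range $V_z$ of this derivative is the space of tangent features at the solution $z$.

**Theorem 3.** *Let every student satisfy Assumptions 1 and 3. Let $T$ be the intersection of the spaces $V_z$ over all solutions of all students, and let $k=\dim T$. Suppose that the cohort is one of the following:*

*(a) $M\ge M_0$ copies of one student, where $M_0$ is finite and depends on that student;*

*(b) two students whose feature spaces satisfy $V_z\cap V'_{z'}=T$ for all $z,z'$.*

*Then, for every $\beta>0$,*
$$
G=\kappa(\mathcal P)=k,\qquad S=(1+1/\beta)\,k. \tag{7}
$$
*Each student is safe and has $\alpha=\dim\eta$. Trained alone at any $\beta>0$, it satisfies*
$$
S\ge(1+1/\beta)\,\alpha,\qquad\text{and}\qquad G>k\ \text{ whenever }\alpha>k. \tag{8}
$$

For copies of an identifiable linear regressor, $k=\alpha$ and nothing is gained. The gain for identical students comes from the variation of $V_z$ between solutions.

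## 5 Applications

In this section the output is scalar, as in regression or binary classification.

### 5.1 Multimodal deep linear networks

Let $x=(x_1,\dots,x_r)$, with $x_m\in\mathbb R^{p_m}$, have a nonsingular second moment matrix. Consider the student
$$f(x)=\sum_mW_{m,L}\cdots W_{m,1}x_m,\qquad L\ge2,$$
with all weights in $[-R,R]$. Let $h_m$ be the minimum of $p_m$ and the hidden widths of branch $m$.

**Proposition 1.** *If $f^*=\sum_mb_m^*x_m$ is represented at an interior point of the box, then*
$$
\kappa_M=\sum_{m:\,b_m^*\ne0}p_m+\sum_{m:\,b_m^*=0}\max\{0,\ p_m-M(p_m-h_m)\}.
$$

Thus two students remove the entire leading cost of an irrelevant modality whose branch has $h_m\le p_m/2$. This effect disappears if the network is replaced by a linear regressor.

### 5.2 Deep tanh networks

Suppose that $\mathcal X$ has nonempty interior. Let the teacher $f^*$ be a fully connected tanh network with biases, a linear output, and hidden widths $H_1^*,\dots,H_L^*$. Assume that its derivatives with respect to its $k$ parameters are linearly independent. The students have widths $H_l\ge H_l^*$.

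Embed the teacher in a student. Let $z$ collect the incoming weights and biases of the spare units. Let $\eta$ collect the deviations of the teacher's parameters, together with the weights from spare units into teacher units or the output. Every point $(0,z)$ is a solution.

**Corollary 1.** *For almost every pair $(z_1,z_2)$, two students trained on sufficiently small boxes centered at $(0,z_1)$ and $(0,z_2)$ satisfy (7). Each satisfies (8) with*
$$\alpha=k+\sum_{l=1}^L(H_l-H_l^*)H^*_{l+1},\qquad H^*_{L+1}=1.$$

### 5.3 One hidden layer, on the whole parameter box

For one hidden layer the confinement can be removed. The solution set is then singular, because units can merge or cancel. Suppose again that $\mathcal X$ has nonempty interior, and let
$$f(x)=\sum_{j=1}^Ha_j\tanh(w_j^\top x),\qquad\theta\in[-R,R]^{H(p+1)}.$$
The teacher has $H_0\le H$ units, with parameters in $(-R,R)$. Its output weights $a_i^*$ are nonzero. Its input weights $w_i^*$ are nonzero and distinct up to sign.

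**Theorem 4.** *If $H\le2^{p/2}/(3p)$, then (7) holds for every cohort of $M\ge2$ copies, and (8) holds for one copy, with*
$$k=(p+1)H_0,\qquad\alpha=H+pH_0.$$

For example, take $p=100$, $H_0=10$ and $H=10^6$. The leading constant is $1{,}001{,}000$ for the Bayes ensemble and $1{,}010$ for the averaged prediction of two mutual learners.

## 6 Discussion

The agreement dimension makes the wide-minimum explanation of mutual learning quantitative. The relevant width is the parameter volume of a function. Agreement amplifies differences in this volume, and can remove the whole leading cost of overparameterization.

The results have four limitations. They concern equilibrium and give no bound on training time. The limits are iterated, with architectures and truth fixed, and are not uniform in the truth. Every student must be able to represent that truth. Finally, although Theorems 1 and 2 apply to deep nonlinear networks on their whole parameter box, we have evaluated $\kappa$ for them only locally.

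## Appendix: Proofs

### A1 Notations

Positive constants $c,C$ may change from line to line. For $u=(u_I)$, put $\bar u=M^{-1}\sum_Iu_I$ and $|u|^2=\sum_I\|u_I\|^2$. Define
$$
\Delta(u)=\frac1M\sum_{I<J}d_{I,J}\|u_I-u_J\|^2,\qquad 2Q_\rho(u)=\frac{|u|^2}{M}+\rho\Delta(u).
$$
Because the graph is connected, $\Delta$ is comparable to $\max_{I,J}\|u_I-u_J\|^2$.

Let $\xi$ be the centered Gaussian process whose covariance is the Fisher inner product. Let $\pi_\rho$ be the probability measure proportional to $e^{-\beta Q_\rho}\nu_{\mathcal P}$. We write $\langle\cdot\rangle_\rho$ for expectation under the probability measure proportional to $e^{\beta\xi(\bar u)}\pi_\rho$.

### A2 Additional Technical Results

The first lemma records Watanabe's standard form in the version that we need.

**Lemma A1.** *Let $\mu$ be a measure on a compact box $\Theta\subset\mathbb R^N$ whose density is a product of nonnegative integer powers of the distances to the faces. Let $F$ be analytic near $\Theta$, with values in a Banach space that carries a continuous inner-product norm $\|\cdot\|$. Suppose that $F$ vanishes somewhere on $\Theta$, but not identically.*

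*(i) Almost everywhere, $F$ takes values in the cone $\mathcal K$ over a set $\Omega$ of unit vectors. The set $\Omega$ is a finite union of Lipschitz images of cubes.*

*(ii) There is a function $v(\delta)=\delta^\alpha\log^{m-1}(1/\delta)$, with $\alpha>0$ rational, such that the image of $\mu/v(\delta)$ under $\theta\mapsto(F(\theta)/\delta,\theta)$ converges vaguely on $\mathcal K\times\Theta$. The limit $\Lambda$ is nonzero and homogeneous of degree $\alpha$ in its first variable.*

*(iii) The measure $\Lambda$ is a finite sum of images of measures $b(t)\,r^{\alpha-1}t^{\mathbf e}\,dr\,dt$ under maps $(r,t)\mapsto(r\,a(t),g(t))$. Here $r\ge0$, $t$ lies in a unit cube, $a$ and $g$ are analytic, and $a$ never vanishes. The entries of $\mathbf e$ are rationals above $-1$, and $b\ge0$ is continuous. Replacing every $b$ by $1$ changes $\Lambda$ only by bounded factors.*

*Proof.* Apply Hironaka's theorem to the product of $\|F\|^2$ and the equations of the faces, as in [11, Section 4]. It gives finitely many analytic charts $g:[0,1]^N\to\Theta$, each injective on the open cube. In each chart, $\|F\circ g\|$ and the pulled-back density of $\mu$ are monomials $t^{\mathbf k}$ and $t^{\mathbf h}$ times positive analytic functions. A partition of unity gives $\mu=\sum g_*(b\,t^{\mathbf h}dt)$, with $b\ge0$ continuous.

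The Taylor coefficients of $F\circ g$ of order below $k_i$ in $t_i$ have zero norm. Hence $F\circ g=t^{\mathbf k}a(t)$, with $a$ analytic and nowhere zero. The maps $a/\|a\|$ give (i).

Charts with $\mathbf k=0$ do not contribute to the limit. For any other chart, let $\alpha=\min_i(h_i+1)/k_i$. Let $m$ count the minimizing coordinates, and let $t'$ denote the other coordinates. For continuous compactly supported $\Phi$, the monomial asymptotic [12, equation (35)] states that
$$
\frac1{v(\delta)}\int\Phi(t^{\mathbf k}/\delta,t)\,t^{\mathbf h}dt\ \longrightarrow\ c\iint\Phi(r,(0,t'))\,r^{\alpha-1}(t')^{\mathbf h'-\alpha\mathbf k'}dr\,dt',
$$
with $c>0$. Summing over the charts with the largest $v$ gives $\Lambda$, in the stated form.

Let $\Lambda^+$ be the limit with every $b$ replaced by $1$. It is nonzero, and $\Lambda\le C\Lambda^+$. Injectivity gives $g_*(t^{\mathbf h}dt)\le C\mu$ for every chart, so $\Lambda^+\le C\Lambda$. ∎

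To obtain $\nu_I$, take $F=f_I-f^*$, multiply $\Lambda$ by $\varphi_I$, and take the first marginal. From now on, $\Omega$ is the union of the students' sets of directions and $\mathcal K$ is its cone.

**Lemma A2.** *The process $\xi$ is continuous on $\Omega$, and $X=\sup_\Omega|\xi|$ has all moments. For every $\rho\ge0$,*
$$S_I(\rho)=\mathbb E\langle\|u_I\|^2\rangle_\rho,\qquad G(\rho)=\mathbb E\|\langle\bar u\rangle_\rho\|^2.$$
*Moreover,*
$$
\beta\langle2Q_\rho-\xi(\bar u)\rangle_\rho=\alpha_{\mathcal P},\qquad\langle2Q_\rho\rangle_\rho\le2\alpha_{\mathcal P}/\beta+X^2. \tag{A1}
$$

*Proof.* Put $u_I=\sqrt n(f_I-f^*)$ and
$$\xi_n(g)=n^{-1/2}\sum_i\{y_i-\nabla A(f^*(x_i))\}^\top g(x_i).$$
Up to a term free of the parameters, $L_n=Q^{(n)}(u)-\xi_n(\bar u)$. Here $Q^{(n)}$ is (1) with $\ell(y_i,f_I(x_i))$ replaced by $\mathrm{KL}(f^*(x_i),f_I(x_i))$.

The set $\Omega$ is compact in the supremum norm, and all outputs are uniformly bounded. Taylor's formula and the uniform law of large numbers give $Q^{(n)}\to Q_\rho$ in probability, uniformly for bounded $u$. We always have $Q^{(n)}\le C|u|^2$. Hoeffding's inequality on a finite net of $\Omega$ gives $Q^{(n)}\ge c|u|^2$, except on an event of probability at most $Ce^{-cn}$. That event is negligible in (3), because the errors are bounded.

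The labels have bounded conditional moments of every order. The Marcinkiewicz–Zygmund inequality therefore gives $\mathbb E|\xi_n(g)|^q\le C_q\|g\|_\infty^q$ for all $q\ge2$. By Lemma A1(i) and Kolmogorov's criterion, $\xi_n$ converges in law to $\xi$ in $C(\Omega)$. Every moment of $X_n=\sup_\Omega|\xi_n|$ is bounded in $n$.

The rescaled priors converge vaguely to $\nu_{\mathcal P}$. By Lemma A1(ii), they give mass at most $Cr^{\alpha_{\mathcal P}}$ to $\{|u|\le r\}$ for all $r\ge1$. On the good event, the Gibbs weight is at most $\exp(\beta X_n|u|-c|u|^2)$. The normalizing constant is at least $ce^{-\beta X_n}$.

These bounds control the tails, so the Gibbs moments converge in law to those of $\langle\cdot\rangle_\rho$. Splitting the integral at $|u|=C(1+X_n)$ also gives $\langle|u|^4\rangle\le C(1+X_n)^4$, which yields uniform integrability. Finally, $n\,\mathrm{Err}(f^*+g/\sqrt n)$ is at most $C\|g\|^2$ for the predictors considered. It tends to $\|g\|^2$ uniformly for bounded $\|g\|_\infty$. This proves the formulas for $S_I$ and $G$.

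By homogeneity,
$$\int\exp\{\beta s\,\xi(\bar u)-\beta s^2Q_\rho(u)\}\,d\nu_{\mathcal P}$$
is proportional to $s^{-\alpha_{\mathcal P}}$. Differentiating at $s=1$ gives the identity in (A1). The inequality follows from $|\xi(\bar u)|\le X\sqrt{2Q_\rho}$. ∎

**Lemma A3.** *Let $M\ge2$. The exponent $\tau$ in (4) exists. Under $\pi_\rho$, the pair $(u,\sqrt{\rho\Delta(u)})$ converges in law as $\rho\to\infty$ to a pair $(u,s)$ with these properties:*

- *all components of $u$ are equal;*
- *$u$ and $s$ are independent;*
- *$\beta s^2$ has the $\chi^2_\tau$ law.*

*The quantities $\mathbb E\langle\|u_I\|^2\rangle_\rho$, $\mathbb E\langle\|\bar u\|^2\rangle_\rho$, $\mathbb E\|\langle\bar u\rangle_\rho\|^2$ and $\mathbb E\langle\rho\Delta\rangle_\rho$ converge to their values for this limit law tilted by $e^{\beta\xi(\bar u)}$.*

*Proof.* By Lemma A1(iii), $\nu_{\mathcal P}$ is a finite sum of analytic images of measures on $[0,\infty)^M$ times a cube. Each density is a monomial times a bounded continuous factor. Substituting a high integer power for each coordinate makes the exponents nonnegative integers.

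Restrict the $M$ radial coordinates to a bounded box. On each piece, apply Lemma A1 a second time, now to
$$F=\big(\sqrt{d_{I,J}/M}\,(u_I-u_J)\big)_{I<J},\qquad\|F\|^2=\Delta.$$
This map vanishes when all radii are zero. It does not vanish identically, because the radii vary independently. By homogeneity, the resulting exponents do not depend on the size of the radial box.

Let $v(\varepsilon)=\varepsilon^\tau\log^{m-1}(1/\varepsilon)$ be the largest of the normalizations. The continuous factors can be absorbed into test functions. Hence the image of $\nu_{\mathcal P}/v(\varepsilon)$ under $u\mapsto(u,\sqrt{\Delta(u)}/\varepsilon)$ converges vaguely on $\mathcal K^M\times[0,\infty)$.

The limit is nonzero when the continuous factors are replaced by $1$. By the last assertion of Lemma A1, it is therefore nonzero as it stands. It is homogeneous of degree $\tau$ in the last variable, so it equals
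$$\Lambda_0(du)\,s^{\tau-1}ds,$$
where $\Lambda_0$ is supported on $\{\Delta=0\}$. Together with the homogeneity of $\nu_{\mathcal P}$, this proves (4).

Take $\varepsilon=\rho^{-1/2}$. By homogeneity again, $2\beta Q_\rho$ has the $\chi^2_{\alpha_{\mathcal P}}$ law under $\pi_\rho$, for every $\rho$. The laws of $(u,\sqrt{\rho\Delta})$ are therefore tight. Vague convergence now gives weak convergence to the probability measure proportional to
$$e^{-\beta|u|^2/(2M)}\Lambda_0(du)\cdot e^{-\beta s^2/2}s^{\tau-1}ds.$$

Fix a path of $\xi$. The variables $(1+Q_\rho)e^{\beta\xi(\bar u)}$ are uniformly integrable under $\pi_\rho$, since $Q_\rho$ has a fixed gamma law and $|\xi(\bar u)|\le X\sqrt{2Q_\rho}$. The tilted moments thus converge for each path. The bound in (A1) permits taking expectations over $\xi$. ∎

**Lemma A4.** *Suppose that each $\nu_I=\int\mathrm{Leb}_{V_z}\,\sigma_I(dz)$ is a finite-mass mixture of Lebesgue measures on $\alpha_I$-dimensional subspaces. Suppose also that all these subspaces contain a fixed $k$-dimensional space $T$. Then every student is safe and satisfies (8).*

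*Let $V_z\ominus T$ be the orthogonal complement of $T$ in $V_z$, and put $\nu_I^\perp=\int\mathrm{Leb}_{V_z\ominus T}\,\sigma_I(dz)$. Then (7) holds provided that*
$$
\int\exp\Big(-\sum_{I\ge2}\|u_I-u_1\|^2\Big)\prod_I\nu_I^\perp(du_I)<\infty. \tag{A2}
$$

*Proof.* A ball of radius $\varepsilon$ meets $V_z$ in volume at most $C\varepsilon^{\alpha_I}$. This gives safety.

We have $\nu_I=\mathrm{Leb}_T\otimes\nu_I^\perp$. Both $Q_\rho$ and $\xi(\bar u)$ split along $T$ and $T^\perp$, so the Gibbs measure is a product.

On $T$, the cohort average has law $N(\xi_T,\beta^{-1}\mathrm{Id})$, where $\xi_T$ is standard Gaussian on $T$. The deviations from that average are centered Gaussians whose variance tends to zero as $\rho\to\infty$. This factor contributes $k$ to $G$ and $(1+1/\beta)k$ to $S$.

On $T^\perp$, substitute $u=u'/\sqrt\rho$. Under $\pi_\rho$, the density of $u'$ with respect to $\bigotimes\nu_I^\perp$ is proportional to
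$$\exp\{-\beta\Delta(u')/2-\beta|u'|^2/(2M\rho)\}.$$
This function increases to $e^{-\beta\Delta/2}$, which is integrable by (A2) and homogeneity. So $u'$ is tight, and the $T^\perp$ component of $u$ tends to zero. Lemma A3 gives the values of $G$ and $S$ in (7). Theorem 1 at $\beta=1$, whose proof does not use the present lemma, then gives $\kappa=k$.

Now take one student, and let $\xi_z$ be the projection of $\xi$ on $V_z$. The Gibbs measure draws $z$ with weight $e^{\beta\|\xi_z\|^2/2}\sigma(dz)$. It then draws $u\sim N(\xi_z,\beta^{-1}\mathrm{Id})$ on $V_z$. This tilt can only increase the mean of $\|\xi_z\|^2$. Since $\mathbb E\|\xi_z\|^2=\alpha$, we get $S\ge\alpha+\alpha/\beta$.

Also $G=k+\mathbb E\|\langle u^\perp\rangle_\rho\|^2$, where $u^\perp$ is the $T^\perp$ component. For a unit vector $e\perp T$, write $u_e$ for the coordinate of $u$ along $e$. Gaussian integration by parts gives
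$$\mathbb E\big[\xi(e)\langle u_e\rangle_\rho\big]=\beta\,\mathbb E\big[\langle u_e^2\rangle_\rho-\langle u_e\rangle_\rho^2\big].$$
Summed over an orthonormal basis of $T^\perp$, the right sides total at least $\alpha-k$. If $\alpha>k$, then $\langle u^\perp\rangle_\rho$ cannot vanish almost surely, so $G>k$. ∎

The last two lemmas serve Theorem 4. Write $\psi_w(x)=\tanh(w^\top x)$.

**Lemma A5.** *Suppose that $\mathcal X$ has nonempty interior, and fix $N$. For every signed measure $\mu$ with at most $N$ atoms in $[-R,R]^p$, and every smooth odd function $\chi$,*
$$\Big|\int\chi\,d\mu\Big|\le C\,\|\chi\|_{C^{2N}}\Big\|\int\psi_w\,d\mu(w)\Big\|.$$

*Proof.* Replace $\mu$ by its odd part, which has at most $2N$ atoms. Let $[\mu]$ be the largest absolute value of its moments of degree below $2N$.

Kergin interpolation [17], the multivariate Newton formula, gives a polynomial of degree below $2N$ that agrees with any smooth $\chi$ at the atoms. Its coefficients are at most $C\|\chi\|_{C^{2N}}$, uniformly in the atoms. Thus $|\int\chi\,d\mu|\le C\|\chi\|_{C^{2N}}[\mu]$.

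It remains to show that $[\mu]\le C\|\int\psi_w\,d\mu\|$. Otherwise there are odd measures $\mu_j$ with $[\mu_j]=1$ and $\|\int\psi_w\,d\mu_j\|\to0$. They are bounded in the dual of $C^{2N}$. A subsequence therefore converges to an odd distribution $\mu_\infty$ with $[\mu_\infty]=1$.

This distribution annihilates $w\mapsto\tanh(w^\top x)$ for $x\in\mathcal X$, and hence for all $x$ by analyticity. Every odd Taylor coefficient of tanh is nonzero. Expanding at $x=0$ shows that all odd moments of $\mu_\infty$ vanish. Its even moments vanish by oddness, a contradiction. ∎

By taking finite differences, the inequality extends to combinations that include first derivatives of $\psi_w$. In particular, the functions $\psi_w$ and $\partial_{w_l}\psi_w$ are linearly independent at nonzero points $w$ that are distinct up to sign.

Call a polynomial *normalized multi-affine* if it has degree at most one in each variable and its largest coefficient has absolute value $1$.

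**Lemma A6.** *Every normalized multi-affine polynomial $P$ in $q$ variables satisfies $\int_{[-R,R]^q}|P|^{-1/2}\le C(q,R)$.*

*Proof.* Write $P=P_0+t_qP_1$. Then
$$\int_{-R}^R|P_0+t_qP_1|^{-1/2}dt_q\le C\max(|P_0|,|P_1|)^{-1/2}.$$
One of $P_0,P_1$ is normalized, so the claim follows by induction. ∎

### A3 Proofs of Main Results

**Proof of Theorem 1.** Lemmas A2 and A3 give the existence of all the limits. Gaussian integration by parts, justified by the bound in (A1), gives
$$\mathbb E\langle\xi(\bar u)\rangle_\rho=\beta\,\mathbb E\big[\langle\|\bar u\|^2\rangle_\rho-\|\langle\bar u\rangle_\rho\|^2\big].$$
Substituting this into the expectation of the identity in (A1), we obtain
$$
\frac\beta M\sum_IS_I(\rho)+\beta\,\mathbb E\langle\rho\Delta\rangle_\rho-\beta^2\big\{\mathbb E\langle\|\bar u\|^2\rangle_\rho-G(\rho)\big\}=\alpha_{\mathcal P}.
$$
For $M=1$ we have $\Delta=0$ and $\tau=0$, so this is (6).

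For $M\ge2$, let $\rho\to\infty$. In the limit law of Lemma A3 the students coincide. The tilt depends only on $u$, so it leaves the law of $s$ unchanged. Hence $\beta\,\mathbb E\langle\rho\Delta\rangle_\rho\to\tau$, and
$$\beta S+\tau-\beta^2(S-G)=\alpha_{\mathcal P}.$$
This is (6). The bounds on $S$ follow from $0\le G\le S$. ∎

**Proof of Theorem 2.** Write $\nu=\nu_J$ and $\alpha=\alpha_J$. Let $Z_M$ and $\tau_M$ refer to $M$ copies of $J$. By homogeneity and the triangle inequality, $Z_M(\varepsilon)$ has the same exponent as
$$\int_{\|u\|\le1}\nu(B(u,\varepsilon))^{M-1}\,\nu(du).$$
By Cauchy–Schwarz, this integral is log-convex in $M$. So $\tau_M$ is concave and $\kappa_M=M\alpha-\tau_M$ is convex. Also $\tau_1=0$.

For $\|u\|\le1/2$ and $\varepsilon\le1$,
$$
\nu(B(u,\varepsilon/2))^M\le Z_M(\varepsilon)=\varepsilon^{M\alpha-\kappa_M+o(1)}. \tag{A3}
$$
Taking $u=0$ gives $\kappa_M\ge0$.

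Suppose that $J$ is safe. Integrating over the new student first gives
$$Z_{\mathcal P\cup\{J\}}(\varepsilon)\le\varepsilon^{\alpha-o(1)}Z_{\mathcal P}(\varepsilon).$$
So $\tau$ increases by at least $\alpha$, and (a) implies (b). Applying (b) to copies of $J$ gives (c).

If (c) holds, take $M$th roots in (A3) and let $M$ be arbitrarily large. Homogeneity then gives (a). Finally, an unbounded convex sequence with $0\le\kappa_M\le M\alpha$ grows linearly. ∎

**Proof of Theorem 3.** Compactness and Assumption 3 give $\|f_{\eta,z}-f^*\|\ge c|\eta|$. Substituting $\eta=\delta\eta'$ and applying dominated convergence, we get $\alpha=\dim\eta$ and
$$\nu=\int\mathrm{Leb}_{V_z}\,\frac{\varphi(0,z)}{\mathcal J(z)}\,dz.$$
Here $\mathcal J(z)^2$ is the Gram determinant of $\partial_\eta f_{0,z}$. By Lemma A4, only (A2) remains to be checked.

In case (b), compactness gives $\|u-u'\|\ge c(\|u\|+\|u'\|)$ for all $u\in V_z\ominus T$ and $u'\in V'_{z'}\ominus T$. This implies (A2).

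In case (a), we may assume $\alpha>k$. Let $E$ be the compact set of unit vectors in $\bigcup_z(V_z\ominus T)$. For $e\in E$, the function $q_e(z)=\operatorname{dist}(e,V_z)^2$ is analytic. It is not identically zero, because $e\notin T$.

At each $(e,z)$, some directional derivative of $q_e$ of finite order is therefore nonzero. That derivative stays bounded away from zero in a neighborhood of $(e,z)$. Van der Corput's lemma [18] states that if $|g^{(j)}|\ge c$ on an interval, with $j\ge1$, then $\{|g|\le t\}$ has length at most $C_j(t/c)^{1/j}$. A finite cover now gives $\gamma>0$ such that
$$\operatorname{Vol}\{z:q_e(z)\le t\}\le Ct^\gamma\qquad\text{for all }e\in E,\ t>0.$$

Consequently, for $u$ in the support of $\nu^\perp$,
$$
\int e^{-\|u'-u\|^2}\nu^\perp(du')\le C\int e^{-\operatorname{dist}(u,V_z)^2}dz\le C(1+\|u\|)^{-2\gamma}.
$$
The measure $\nu^\perp$ is homogeneous of degree $\alpha-k$. Hence (A2) holds once $2\gamma(M-1)>\alpha-k$. ∎

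**Proof of Proposition 1.** We may use uniform priors and the Euclidean norm on the coefficients. The tangent measure is then a product over branches, so both $\alpha$ and $\tau$ add. Consider one branch, with coefficient $b=vW\in\mathbb R^p$, where $W$ is the first-layer matrix.

If $b^*\ne0$, then $v\ne0$ at every solution. The coefficient map is a submersion there, and some solution is interior. The density of $b$ is thus bounded above and below near $b^*$. This gives $\alpha=p$ and $\tau=(M-1)p$, so the branch contributes $p$.

Suppose that $b^*=0$. A cube lies between two balls, so the density of $b$ given $v$ lies between
$$c|v|^{-p}\mathbf 1\{|b|\le c|v|\}\qquad\text{and}\qquad C|v|^{-p}\mathbf 1\{|b|\le C|v|\}.$$
Integrate these bounds one layer at a time. Near zero, the density of $b$ is then comparable to $|b|^{h-p}\log^j(1/|b|)$ for some $j\ge0$, where $h$ is the minimum of $p$ and the hidden widths.

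So $\nu$ is comparable to $|b|^{h-p}db$. We obtain $\alpha=h$ and
$$Z_M(\varepsilon)\asymp\varepsilon^{Mh}+\varepsilon^{(M-1)p}\int_\varepsilon^1r^{M(h-p)+p-1}dr.$$
Hence $\tau=\min\{Mh,(M-1)p\}$. The branch contributes $Mh-\tau=\max\{0,p-M(p-h)\}$. ∎

**Proof of Corollary 1.** At $\eta=0$, the derivatives in the teacher's parameters span a fixed $k$-dimensional space $T_0$. The derivative in the weight from a spare unit with output $h$ to a teacher unit $i$ of the next layer is $D_ih$. Here $D_i$ is the derivative of $f^*$ in the bias of unit $i$, and the output counts as a teacher unit. The $D_i$ of a layer are linearly independent. All these functions are analytic on $\mathbb R^p$, so a linear relation on $\mathcal X$ holds on $\mathbb R^p$.

Let $U$ be any finite-dimensional space of analytic functions. We claim that the spare unit's incoming parameters can be chosen so that the $D_ih$ are independent modulo $U$.

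Let $g$ be a teacher unit of the preceding layer, or an input coordinate. It is nonconstant, since otherwise a weight derivative would be proportional to a bias derivative. Choose $c$ strictly between two values of $g$, and try $h=\tanh(s(g-c))$.

If this fails for every $s$, there are unit vectors $\lambda_s$ with
$$\Big(\sum_i\lambda_{s,i}D_i\Big)\tanh(s(g-c))\in U.$$
Finite-dimensional spaces are closed under pointwise limits. Letting $s\to\infty$ along a subsequence gives $D\operatorname{sign}(g-c)\in U$ for some nonzero analytic $D$. But an analytic function cannot equal $D$ on one open set and $-D$ on another. This proves the claim.

Apply the claim in turn to all spare units of both students. It produces one pair $(z_1,z_2)$ for which their extra features are jointly independent modulo $T_0$. The corresponding Gram determinant is analytic in $(z_1,z_2)$, so it is nonzero almost everywhere.

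Near such a pair, the two feature spaces intersect exactly in $T_0$. Also $\|f_{\eta,z}-f^*\|\ge c|\eta|-C|\eta|^2$, so Assumption 3 holds on small boxes. Theorem 3(b) applies, and counting the coordinates of $\eta$ gives $\alpha$. ∎

**Proof of Theorem 4.** Put $q=\lfloor p/2\rfloor-1$. In each input weight, select three disjoint blocks of coordinates, $s\in\mathbb R^2$ and $t,t'\in\mathbb R^q$.

Odd multi-affine polynomials in $q$ variables form a space of dimension $2^{q-1}$. The bound on $H$ gives $2^{q-1}>(q+1)H$. So any $(q+1)H$ homogeneous linear conditions are met by a normalized odd multi-affine polynomial, which can be chosen measurably.

*Step 1: Degenerate solutions carry no tangent mass.* Let $\mathcal N$ be the set of input-weight configurations in which some $w_j=0$, or $w_j=\pm w_l$ for some $j\ne l$. We show that
$$
\lim_{\gamma\to0}\limsup_{\delta\to0}\ \delta^{-H-pH_0}\operatorname{Vol}\{\theta:\|f_\theta-f^*\|\le\delta,\ \operatorname{dist}(w,\mathcal N)\le\gamma\}=0. \tag{A4}
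$$
By compactness, it suffices to work in a small neighborhood of one solution $\theta^\circ$.

Let $\mathcal C_i$ be the set of units with $w_j^\circ=\pm w_i^*$, and let $\mathcal C_0$ contain the remaining units. After sign changes $(a_j,w_j)\mapsto(-a_j,-w_j)$, we may assume $w_j^\circ=w_i^*$ on $\mathcal C_i$. Linear independence gives $\sum_{\mathcal C_i}a_j^\circ=a_i^*\ne0$ for $i\ge1$.

Apply Lemma A5 with cutoff functions that separate these clusters. If $\|f_\theta-f^*\|\le\delta$, then
$$
\Big|\sum_{j\in\mathcal C_i}a_jP(w_j)-a_i^*P(w_i^*)\Big|\le C\delta \tag{A5}
$$
for all polynomials $P$ of degree at most $q+1$ with bounded coefficients. For $\mathcal C_0$, the same holds with $P$ odd and no teacher term.

Fix $i\ge1$. Number the units of $\mathcal C_i$ as $0,\dots,h$, with $a_0^\circ\ne0$. Make three changes of coordinates:

- replace $a_0$ by $\sum_ja_j$;
- replace $w_0$ by $\sum_ja_jw_j$;
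- for $j\ge1$, replace $s_j$ by $\tilde s_j=s_j-s_0$.

This change is injective. Its Jacobian is $(\sum_ja_j)^2a_0^{p-2}$, which is bounded away from zero. By (A5), the two sums lie in a set of volume $C\delta^{p+1}$.

For $1\le j\le h$, choose a normalized odd multi-affine $P_j$ that vanishes at $t_i^*,t_1,\dots,t_{j-1}$. Apply (A5) to both components of $(s-s_0)P_j(t)$. This gives
$$\Big|a_j\tilde s_jP_j(t_j)+\sum_{l>j}a_l\tilde s_lP_j(t_l)\Big|\le C\delta.$$
Do the same in the block $t'$, with polynomials $P_j'$.

Fix the new position coordinates of units $1,\dots,h$, and the weights $a_{j+1},\dots,a_h$. Then $a_j$ lies in an interval of length at most
$$C\delta\,|\tilde s_j|^{-1}|P_j(t_j)|^{-1/2}|P_j'(t_j')|^{-1/2}.$$
The product of these lengths is $\delta^h$ times an integrable function of the positions. Indeed, integrate in the order $j=h,\dots,1$, using Lemma A6 and the local integrability of $|s|^{-1}$ in $\mathbb R^2$.

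The same argument applies to all units of $\mathcal C_0$. There we use no change of coordinates, no factor $\tilde s_j$, and no teacher point.

Multiplying over clusters gives $\delta^{H+pH_0}$ times an integrable function of the remaining positions. If $w$ is within a small distance $\gamma$ of $\mathcal N$, then among those positions some $|\tilde s_j|$, $|t_j|$ or $|t_j\pm t_l|$ with $j\ne l$ is at most $2\gamma$. The measure of this set tends to zero, which proves (A4).

*Step 2: The tangent measure.* Consider a solution with $w\notin\mathcal N$. Linear independence forces $H_0$ units to equal the teacher's units up to sign. It also forces the other $r=H-H_0$ output weights to vanish.

Near these solutions the structure of Assumption 3 holds, with $z=(z_1,\dots,z_r)$ the spare input weights. Let $T$ be the span of the $\psi_{w_i^*}$ and their first derivatives. It has dimension $(p+1)H_0$.

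Cut off a $\gamma$-neighborhood of $\mathcal N$, rescale as in the proof of Theorem 3, and let $\gamma\to0$ using (A4). This gives $\alpha=H+pH_0$. It also shows that $\nu$ is the image of $c(z)\,du\,da\,dz$ under
$$(u,a,z)\mapsto u+\sum_{j\le r}a_j\psi_{z_j},\qquad u\in T,\ a\in\mathbb R^r,$$
with $c(z)$ bounded and positive. Thus $\nu$ has the form required by Lemma A4.

*Step 3: Two students suffice.* For $M=2$, list the spare input weights of both students as $z_1,\dots,z_{2r}$. Gaussian integration over their output weights bounds (A2) by
$$C\int\prod_{j\le2r}\operatorname{dist}\big(\psi_{z_j},\ T+\operatorname{span}(\psi_{z_1},\dots,\psi_{z_{j-1}})\big)^{-1}dz.$$

Choose a normalized odd multi-affine $P_j(t)$ that vanishes at $t_1,\dots,t_{j-1}$, and that vanishes together with its gradient at each $t_i^*$. These are at most $2r+(q+1)H_0\le(q+1)H$ conditions. Choose $P_j'(t')$ in the same way.

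By Lemma A5 and its extension to derivatives, the $j$th distance is at least
$$c\max\{|P_j(t_j)|,|P_j'(t_j')|\}\ge c\,|P_j(t_j)|^{1/2}|P_j'(t_j')|^{1/2}.$$
Integrating in the order $j=2r,\dots,1$ with Lemma A6 proves (A2) for $M=2$.

Each further student contributes a factor $\int e^{-\|u'-u_1\|^2}\nu^\perp(du')$, which is bounded uniformly in $u_1$. So (A2) holds for all $M\ge2$, and Lemma A4 completes the proof. ∎
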